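\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_{+}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{A Short Proof of Optimal Consensus by Output Feedback for Uncertain Minimum-phase Linear Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: Tang and Zhu showed that a fixed output feedback integral controller steers the outputs of uncertain linear agents to the minimizer of the sum of their costs. The agents are single-input single-output and minimum-phase, with a fixed relative degree and a positive high-frequency gain, and depend continuously on a parameter in a compact set. The costs are strongly convex with Lipschitz gradients, and the digraph is strongly connected and weight-balanced. We give a short, self-contained proof of this theorem for the same controller, with one misprinted sign corrected. We first treat the network by a Lyapunov identity in which the mixed Laplacian terms cancel. Then we exclude unstable eigenvalues of the plant, integrator and observer together by one scalar inequality. The proof gives exponential convergence and explicit conditions on the gains.

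\section{Introduction}

In an optimal consensus problem, each agent of a network holds a private convex cost, and the agents must agree on the point where the total cost is least. For single integrators, Wang and Elia \cite{WE} proposed a primal-dual flow on undirected graphs. Gharesifard and Cort\'es \cite{GC} adapted it to weight-balanced digraphs. Exponential convergence of flows of this type is studied in \cite{KCM,TW,LAL}.

For high-order agents, the embedded design of Tang, Deng and Hong \cite{TDH} runs such a flow inside the controller and lets each agent track its output. Tang and Zhu \cite[Theorem 1]{TZ} carried this out for minimum-phase linear agents whose matrices are uncertain and whose states are not measured. Their controller consists of the signal generator of Tang and Wang \cite{TW}, an integrator, and a high-gain observer \cite{TP}.

The proof in \cite{TZ}, which is the only one we know, has several layers. The estimate for the generator is imported from \cite{TW}. The agent is put in normal form and shifted by a steady state that moves with the reference. An auxiliary controller that uses the output derivatives is analyzed, and the observer is added last. This takes three matrix Lyapunov equations and two input-to-state estimates. A similar route is followed in recent work on robust regulation of such plants \cite{XLL}.

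This paper proves the theorem directly, under the assumptions of \cite{TZ} (Assumptions \ref{a:cost}--\ref{a:plant} below; see Remark \ref{r:source} for a misprinted sign and an implicit continuity hypothesis). No lemma of \cite{TZ} or \cite{TW} is used, and no small-gain, root-locus or singular perturbation theorem. The simplifications are as follows.
\begin{itemize}
\item First, the generator is handled by a sum of two squares whose derivative has no mixed Laplacian term. This gives the single condition $\beta>\alpha(4+2\bar l/\lambda_2)$ on its two positive gains, where $\bar l$ is a Lipschitz constant of the gradients and $\lambda_2$ is the algebraic connectivity. Every pair of gains allowed in \cite{TZ} satisfies it.
\item Second, the plant, integrator and observer are handled in one step. An unstable eigenvector with nonzero output would violate the inequality $|a+b|\ge\max\{|a|,b\}$, which holds for $\operatorname{Re}a\ge0$ and $b>0$. This replaces the normal form, the auxiliary controller and all three Lyapunov equations.
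\item Third, no tracking error system is formed. A stable linear system with a convergent input converges, and the integrator identifies the limit of its output.
\end{itemize}

The underlying ideas have precedents. Removing the skew-symmetric part of the Laplacian by mixing primal and dual variables is an idea of \cite{GC}. Up to a factor, our Lyapunov function belongs to the family of storage functions of Li, Antsaklis and Lin \cite[Theorem 1]{LAL}, who treat more general costs and graphs. What we add is a choice of member and of coordinates that makes the Laplacian part of the derivative diagonal. Stabilization of a family of minimum-phase plants by one high-gain compensator is classical \cite{Kw,BW}. Taking the gain above a norm formed from the inverse plant is a device of the simultaneous stabilization literature; see G\"unde\c{s} and coauthors \cite{GK,GN}. We adapt it to the controller of \cite{TZ} and put the observer error into the same inequality. The third step is the usual argument for integral control \cite{Da}.

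Sections \ref{s:pre} and \ref{s:prob} fix the notation and the problem. Section \ref{s:main} contains the proof, Section \ref{s:ex} computes the gains in an example, and Section \ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}

We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector, and $\col(\cdot)$ for a stacked column. Let $\Cp=\{s\in\mathbb C:\operatorname{Re}s\ge0\}$. A polynomial or matrix is Hurwitz if it has no root or eigenvalue in $\Cp$.

\subsection{Graph theory}

Consider a digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$, where $a_{ij}>0$ means that node $i$ receives information from node $j$. Its Laplacian is defined by $(L\zeta)_i=\sum_j a_{ij}(\zeta_i-\zeta_j)$, so $L\one=0$. The digraph is weight-balanced if $\one^\T L=0$. In that case
\[
Q(\zeta)\triangleq\zeta^\T L\zeta=\tfrac12\sum\nolimits_{i,j}a_{ij}(\zeta_i-\zeta_j)^2\ge0 .
\]
If the digraph is also strongly connected, $Q$ vanishes only on multiples of $\one$. The second smallest eigenvalue $\lambda_2$ of $(L+L^\T)/2$ is then positive, and
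\begin{equation}\label{e:gap}
Q(\zeta)\ge\lambda_2\|\zeta\|^2\qquad\text{for }\zeta\in\one^\perp .
\end{equation}
In particular, $L$ maps $\one^\perp$ injectively into itself, and hence onto itself.

\subsection{Convex analysis}

A differentiable function $f\colon\R\to\R$ is $\underline l$-strongly convex with $\bar l$-Lipschitz gradient exactly when
\begin{equation}\label{e:slope}
\underline l\le\frac{\nabla f(a)-\nabla f(b)}{a-b}\le\bar l\qquad\text{for all }a\ne b .
\end{equation}

\subsection{Rational functions}

For a rational function $g$, let $\|g\|_\infty=\sup_{s\in\Cp}|g(s)|$.

\begin{lemma}\label{l:bound}
Let $\nu_w$ and $\delta_w$ be polynomials whose coefficients depend continuously on $w$ in a compact set $\W$. Suppose that $\delta_w$ is Hurwitz and $\deg\nu_w\le\deg\delta_w=d$ for every $w$. Then $\sup_{w\in\W}\|\nu_w/\delta_w\|_\infty<\infty$.
\end{lemma}
\begin{proof}
We may take $\delta_w$ monic. The coefficients are bounded, so there are $c,\rho>0$ with $|\nu_w(s)|\le c|s|^d$ and $|\delta_w(s)|\ge|s|^d/2$ for all $w$ and all $|s|\ge\rho$. On the compact set $\{s\in\Cp:|s|\le\rho\}\times\W$ the quotient is continuous.
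\end{proof}

\section{Problem statement}\label{s:prob}

The agents are
\begin{equation}\label{e:agent}
\dot x_i=A(w)x_i+B(w)u_i,\qquad y_i=C(w)x_i,\qquad i=1,\dots,N,
\end{equation}
where $x_i\in\R^n$ and $u_i,y_i\in\R$. The matrices depend continuously on an unknown parameter $w$ in a known compact set $\W\subset\R^{n_w}$. Agent $i$ measures $y_i$, knows a cost $f_i\colon\R\to\R$, and communicates over a digraph $\mathcal G$.

The robust distributed optimal output consensus (DOOC) problem of \cite{TZ} asks for a controller that uses only this information and has the following property. For every $w\in\W$ and every initial state, the closed-loop solution exists for all $t\ge0$, and every $y_i(t)$ tends to the minimizer $y^*$ of $\sum_{i=1}^Nf_i$.

\section{Main Results}\label{s:main}

We work under the assumptions of \cite{TZ}, including its convention on the sign of the high-frequency gain.

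\begin{assumption}\label{a:cost}
Every $f_i$ is strongly convex and has a Lipschitz gradient. Thus all $f_i$ satisfy \eqref{e:slope} with common constants $0<\underline l\le\bar l$.
\end{assumption}

\begin{assumption}\label{a:graph}
$\mathcal G$ is weight-balanced and strongly connected.
\end{assumption}

\begin{assumption}\label{a:plant}
For every $w\in\W$, system \eqref{e:agent} is minimum-phase and has relative degree $m$, with $b_1(w)\triangleq C(w)A(w)^{m-1}B(w)>0$.
\end{assumption}

By Assumption \ref{a:cost}, $y^*$ exists, is unique, and satisfies $\sum_i\nabla f_i(y^*)=0$. In Assumption \ref{a:plant}, relative degree $m$ means that $CA^jB=0$ for $0\le j<m-1$ and $b_1\neq0$. Minimum phase means that
\[
P_w(s)=\begin{bmatrix}sI-A(w)&-B(w)\\ C(w)&0\end{bmatrix}
\]
is invertible for all $s\in\Cp$. This is the same as asymptotic stability of the zero dynamics, because the kernel vectors of $P_w(s)$ correspond to the motions proportional to $\exp(st)$ with zero output. The realization need not be minimal.

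Fix any real Hurwitz polynomial $p(s)=k_1+k_2s+\dots+k_ms^{m-1}+s^m$, for instance $(s+1)^m$. Its coefficients are positive. With the conventions $k_{m+1}=1$ and $\chi_{i,m+1}=0$, the controller of \cite{TZ} consists of the local part
\begin{equation}\label{e:local}
\begin{split}
u_i&=-\eps\Big[k_1\xi_i+k_2(y_i-z_i)+\sum\nolimits_{r=2}^mk_{r+1}\chi_{ir}\Big],\\
\dot\xi_i&=y_i-z_i,\\
\dot\chi_{ir}&=\chi_{i,r+1}+\gamma^rk_{m-r+1}(y_i-\chi_{i1}),\qquad r=1,\dots,m,
\end{split}
\end{equation}
and the generator
\begin{equation}\label{e:gen}
\dot z_i=-\alpha\nabla f_i(z_i)-\beta(Lz)_i-(Lv)_i,\qquad \dot v_i=\alpha\beta(Lz)_i .
\end{equation}
Here $z=\col(z_1,\dots,z_N)$, $v=\col(v_1,\dots,v_N)$, and $\alpha,\beta,\eps,\gamma$ are positive gains. The closed-loop vector field is globally Lipschitz, so all solutions exist for $t\ge0$.

\begin{remark}\label{r:source}
Two points in \cite{TZ} need comment.

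(a) Its componentwise formulas print $+(Lv)_i$ in the generator. Its compact equation (5), which is the one analyzed, has the minus sign, as does \cite{TW}. The plus sign is a misprint. With it, take $N=2$, $a_{12}=a_{21}=1$ and $f_i(y)=y^2/2$. Then $(z_1-z_2,v_1-v_2)$ obeys a planar linear system with determinant $-4\alpha\beta<0$, which is unstable for all positive gains.

(b) Continuity in $w$ is implicit in \cite{TZ}, where maxima over $\W$ are taken. It cannot simply be omitted. Take $n=m=1$, $B=C=1$, $\W=[0,1]$, $A(0)=0$ and $A(w)=1/w$ for $w>0$. Then the $(x_i,\xi_i)$ subsystem has trace $1/w-\eps$, so no $\eps$ stabilizes it for all $w$.
\end{remark}

\subsection{Optimal signal generation}

\begin{lemma}\label{l:gen}
Let Assumptions \ref{a:cost} and \ref{a:graph} hold, and let
\begin{equation}\label{e:ab}
\alpha>0,\qquad \beta>\alpha\,(4+2\bar l/\lambda_2).
\end{equation}
Then every solution of \eqref{e:gen} converges exponentially, and the limit of $z$ is $y^*\one$.
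\end{lemma}
\begin{proof}
Since $\sum_i\nabla f_i(y^*)=0$ and the range of $L$ is $\one^\perp$, there is $v^*$ with $(Lv^*)_i=-\alpha\nabla f_i(y^*)$ for all $i$. The quantity $\one^\T v$ is constant along the solution. After adding a multiple of $\one$ to $v^*$, we therefore have $v(t)-v^*\in\one^\perp$ for all $t$. Put
\[
e=z-y^*\one,\qquad \eta=\frac2\beta(v-v^*),\qquad q=e+\eta,\qquad \kappa=\frac\beta{4\alpha}-1,
\]
and let $h$ have entries $h_i=\nabla f_i(z_i)-\nabla f_i(y^*)$. Condition \eqref{e:ab} says that $2\kappa\lambda_2>\bar l$; in particular $\kappa>0$. By \eqref{e:gen}, $\dot e=-\alpha h-\frac\beta2L(e+q)$ and $\dot\eta=2\alpha Le$. Adding these gives
\[
\dot q=-\alpha\big[h+2(\kappa+1)Lq+2\kappa Le\big].
\]
Let $V=\|q\|^2+\kappa\|\eta\|^2$. Because $q-\eta=e$, the two mixed terms $-4\kappa q^\T Le$ and $4\kappa\eta^\T Le$ in $\dot V/\alpha$ add up to $-4\kappa Q(e)$. Hence
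\begin{equation}\label{e:id}
\dot V/\alpha=-2q^\T h-4(\kappa+1)Q(q)-4\kappa Q(e).
\end{equation}
By \eqref{e:slope}, $h_i=\theta_ie_i$ with $\theta_i=\theta_i(t)\in[\underline l,\bar l]$. Also $2q_ie_i=q_i^2+e_i^2-\eta_i^2$. Therefore
\[
2q^\T h\ge\underline l\|q\|^2-\bar l\|\eta\|^2 .
\]
The parallelogram law and \eqref{e:gap} give
\[
2Q(q)+2Q(e)=Q(q+e)+Q(\eta)\ge\lambda_2\|\eta\|^2 .
\]
Inserting both bounds in \eqref{e:id}, we obtain
\[
\dot V/\alpha\le-\underline l\|q\|^2-(2\kappa\lambda_2-\bar l)\|\eta\|^2\le-\min\{\underline l,\;2\lambda_2-\bar l/\kappa\}\,V .
\]
So $q$, $\eta$ and $e=q-\eta$ decay exponentially.
\end{proof}

\subsection{Stability of the local loop}

With $X_i=\col(x_i,\xi_i,\chi_{i1},\dots,\chi_{im})$, equations \eqref{e:agent} and \eqref{e:local} form a linear system with input $z_i$, which we write as
\begin{equation}\label{e:lti}
\dot X_i=F(w)X_i+H(w)z_i .
\end{equation}
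We shall show that $F(w)$ is Hurwitz for suitable gains. Two constants are needed, one for the plant and one for the observer.

For the plant, let $\phi_w(s)=\det(sI-A(w))$ and $\psi_w(s)=\det P_w(s)$. The Schur complement formula and Assumption \ref{a:plant} give
\[
\psi_w(s)/\phi_w(s)=C(sI-A)^{-1}B=b_1s^{-m}+O(|s|^{-m-1})\qquad\text{as }|s|\to\infty .
\]
So $\psi_w$ is a Hurwitz polynomial of degree $n-m$ with leading coefficient $b_1(w)$. Define
\[
R_w(s)=\frac{s\,\phi_w(s)}{p(s)\psi_w(s)}-\frac{s}{b_1(w)}
=\frac{s\,[\phi_w(s)-p(s)\psi_w(s)/b_1(w)]}{p(s)\psi_w(s)} .
\]
The bracket is a difference of two monic polynomials of degree $n$. The numerator thus has degree at most $n$, and Lemma \ref{l:bound} applies to $R_w$.

For the observer, let $p_0=1$ and $p_r(s)=sp_{r-1}(s)+k_{m-r+1}$ for $r=1,\dots,m$. This is Horner's scheme for $p$, so $\deg p_r=r$ and $p_m=p$. By Lemma \ref{l:bound}, the constants
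\[
M=\sup_{w\in\W}\|R_w\|_\infty,\qquad
K=\Big\|\frac{s^m}{p}\Big\|_\infty\sum_{r=2}^mk_{r+1}\Big\|\frac{p_{r-1}}{p}\Big\|_\infty
\]
are finite. They do not depend on $\eps$ or $\gamma$. Finally, let $\bar b=\max_{w\in\W}b_1(w)$.

\begin{lemma}\label{l:loop}
Let Assumption \ref{a:plant} hold, and let
\begin{equation}\label{e:eg}
\eps>2M,\qquad \gamma\ge\max\{1,\;2\eps\bar bK\}.
\end{equation}
Then $F(w)$ is Hurwitz for every $w\in\W$.
\end{lemma}
\begin{proof}
Suppose $F(w)X=sX$ with $s\in\Cp$ and a complex vector $X=\col(x,\xi,\chi_1,\dots,\chi_m)$. We show that $X=0$. Put $y=Cx$ and $\chi_{m+1}=0$. The eigenvalue equation reads
\begin{gather}
sx=Ax+Bu,\qquad s\xi=y,\qquad s\chi_r=\chi_{r+1}+\gamma^rk_{m-r+1}(y-\chi_1),\label{e:eig}\\
u=-\eps\Big[k_1\xi+k_2y+\sum\nolimits_{r=2}^mk_{r+1}\chi_r\Big].\label{e:u}
\end{gather}

\emph{Step 1: the observer error.} Let $d_r=s^{r-1}y-\chi_r$ for $r=1,\dots,m+1$. The last equation in \eqref{e:eig} becomes $d_{r+1}=sd_r+\gamma^rk_{m-r+1}d_1$. By induction, $d_{r+1}=\gamma^rp_r(s/\gamma)d_1$ for $r=0,\dots,m$. Since $d_{m+1}=s^my$ and $p(s/\gamma)\ne0$, it follows that
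\begin{equation}\label{e:d}
d_r=\gamma^{r-1-m}\,\frac{p_{r-1}(s/\gamma)}{p(s/\gamma)}\,s^my,\qquad r=1,\dots,m .
\end{equation}
As $\gamma\ge1$, the number $\Delta=\sum_{r=2}^mk_{r+1}d_r/p(s)$ satisfies $|\Delta|\le K|y|/\gamma$.

\emph{Step 2: two expressions for the input.} The plant equations say that $P_w(s)\col(x,u)=\col(0,y)$. Cramer's rule gives $u=\phi_w(s)y/\psi_w(s)$, so
\[
su/p(s)=\big(s/b_1+R_w(s)\big)\,y .
\]
Next, multiply \eqref{e:u} by $s/p(s)$ and substitute $s\xi=y$ and $\chi_r=s^{r-1}y-d_r$. This gives
\[
su/p(s)=-\eps y+\eps s\Delta .
\]
Equating the two expressions yields $(s/b_1+\eps)y=-R_w(s)y+\eps s\Delta$, and hence
\[
\Big|\frac s{b_1}+\eps\Big|\,|y|\le\Big(M+\frac{\eps K|s|}{\gamma}\Big)|y| .
\]
On the other hand, \eqref{e:eg} and $\operatorname{Re}s\ge0$ imply
\[
M+\frac{\eps K|s|}\gamma<\frac12\Big(\eps+\frac{|s|}{b_1}\Big)\le\max\Big\{\eps,\frac{|s|}{b_1}\Big\}\le\Big|\frac s{b_1}+\eps\Big| .
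\]
Therefore $y=0$. Then $x=0$ and $u=0$ because $P_w(s)$ is invertible, every $\chi_r$ vanishes by \eqref{e:d}, and $\xi=0$ by \eqref{e:u}.
\end{proof}

\subsection{Output feedback integral control}

We can now prove \cite[Theorem 1]{TZ}, with the constants specified.

\begin{theorem}\label{t:main}
Consider the agents \eqref{e:agent}, with matrices continuous on the compact set $\W$, under Assumptions \ref{a:cost}--\ref{a:plant}. Choose any $k_1,\dots,k_m$ for which $p$ is Hurwitz, any $\alpha,\beta$ satisfying \eqref{e:ab}, and any $\eps,\gamma$ satisfying \eqref{e:eg}. Then the controller \eqref{e:local}--\eqref{e:gen} solves the robust DOOC problem. Moreover, for every $w\in\W$ and every initial state, the closed-loop state is bounded and each $y_i(t)$ converges to $y^*$ exponentially.
\end{theorem}
\begin{proof}
Fix $w\in\W$. By Lemma \ref{l:loop}, $F=F(w)$ is invertible, so there is a vector $X^*=\col(x^*,\xi^*,\chi^*)$ with $FX^*+Hy^*=0$. The row of this equation that belongs to the integrator reads $Cx^*-y^*=0$. By \eqref{e:lti},
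\[
X_i(t)-X^*=\exp(Ft)\big(X_i(0)-X^*\big)+\int_0^t\exp\big(F(t-\tau)\big)H\,\big(z_i(\tau)-y^*\big)\,d\tau .
\]
By Lemmas \ref{l:gen} and \ref{l:loop}, both $z_i(t)-y^*$ and $\exp(Ft)$ are $O(\exp(-\mu t))$ for some $\mu>0$. Hence $X_i(t)-X^*=O((1+t)\exp(-\mu t))$, and $y_i=Cx_i$ converges exponentially to $Cx^*=y^*$. The states $X_i$, $z$ and $v$ all converge, so they are bounded.
\end{proof}

\begin{remark}\label{r:gains}
Condition (4) of \cite{TZ} implies $\alpha\ge\max\{1,2\bar l/\lambda_2\}$ and $\beta\ge6\alpha^2$. Then $\beta/\alpha\ge4\alpha+2\alpha\ge4+4\bar l/\lambda_2$, so \eqref{e:ab} holds. As in \cite{TZ}, one may take any sufficiently large $\eps$ and then any sufficiently large $\gamma$. We do not claim that the thresholds \eqref{e:eg} are smaller than the ones given there.
\end{remark}

\begin{remark}\label{r:dist}
The proof of Theorem \ref{t:main} treats one agent at a time. It remains valid if agent $i$ has its own parameter $w_i\in\W$ and an unknown constant vector $c_i$ is added to $\dot x_i$. One only replaces $Hy^*$ by $Hy^*+\col(c_i,0,0)$ in the definition of $X^*$, which leaves the integrator row unchanged.
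\end{remark}

\section{Example}\label{s:ex}

The gains can be computed by hand for the four aircraft of \cite[Example 1]{TZ}. With unit nominal mass, their vertical motion is
\[
\ddot y_i=(1+w)u_i-g,\qquad w\in[-\tfrac12,1],
\]
where $g$ is the gravitational acceleration. The costs are $f_i(y)=(y-y_i(0))^2$, and the digraph is a directed cycle with unit weights. Thus $\underline l=\bar l=2$ and $\lambda_2=1$, and \eqref{e:ab} becomes $\beta>8\alpha$.

Take $p(s)=(s+1)^2$. Since $\phi_w=s^2$ and $\psi_w=1+w$, we have
\[
R_w(s)=-\frac{s(2s+1)}{(1+w)(s+1)^2},\qquad \frac{p_1(s)}{p(s)}=\frac1{s+1}+\frac1{(s+1)^2}.
\]
On $\Cp$, each of $1$, $|s|$ and $|s+\frac12|$ is at most $|s+1|$. Hence $M\le4$ and $K\le2$, while $\bar b=2$. By Theorem \ref{t:main} and Remark \ref{r:dist}, any positive gains with
\[
\beta>8\alpha,\qquad\eps>8,\qquad\gamma\ge8\eps
\]
bring all aircraft to the average of their initial heights, gravity included.

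The pair $\alpha=1$, $\beta=15$ simulated in \cite{TZ} meets the first condition, whereas the sufficient condition stated there requires $\alpha\ge4$ and $\beta\ge384$. The simulated values $\eps=6$ and $\gamma=10$ lie outside our sufficient range.

\section{Conclusion}\label{s:con}

We have reproved the theorem of Tang and Zhu for uncertain minimum-phase linear agents with strongly convex smooth costs on strongly connected weight-balanced digraphs. The argument rests on the identity \eqref{e:id} for the generator and on one scalar inequality for the local loop, and it yields the gain conditions \eqref{e:ab} and \eqref{e:eg}. The second part uses linearity and time invariance, so it does not apply as it stands to nonlinear agents or time-varying parameters.

\end{document}
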